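\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ve}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cn}[1]{\|#1\|_{\mathrm{col}}}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\Bin}{Bin}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{property}[theorem]{Property}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{Nonnegative Tucker Decompositions of Arbitrary Order\\ -- \\
Robust Identifiability and Recovery with Scattered Factors\\ and a Well-Conditioned Core}
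\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Tucker decomposition has two well-known weaknesses: it is not identifiable, and its core grows exponentially with the order $d$. For the nonnegative Tucker decomposition (nTD), the first disappears in the noiseless case when the factors satisfy the sufficiently scattered condition (SSC) and the unfoldings of the core have full column rank. In this paper, we show that quantitative forms of these two assumptions also address the second. Fix a bound on the ranks and the parameters of the SSC, and let $\sigma$ be a lower bound on the singular values of the unfoldings of the normalized core. We prove that two such nTDs with the same ranks, whose tensors are close in the $\ell_1$ norm, have close factors, entrywise close cores, and close rank-one terms. The bounds depend neither on the order nor on the dimensions. When the core is a probability distribution, not necessarily sparse, we give a procedure that recovers from samples the unknown factors and every entry of the core within $\ve$. For fixed $\sigma$, it runs in time polynomial in the order, the dimensions and $1/\ve$. If moreover the dimensions are bounded and the nonzero entries of the factors are bounded away from zero, then $O(\log d)$ samples suffice for fixed $\sigma$ and $\ve$, and the cost depends on $\sigma$ as $\sigma^{-O(\log(1/\sigma))}$. Both dependences are optimal, the second among statistical query algorithms.
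\end{abstract}

\section{Introduction}

A Tucker decomposition of an order-$d$ tensor $\T\in\R^{n_1\times\dots\times n_d}$ consists of a core $\G\in\R^{r_1\times\dots\times r_d}$ and factors $U_k\in\R^{n_k\times r_k}$, for $k\in[d]:=\{1,\dots,d\}$, such that
\begin{equation}\label{eq:td}
\T=(U_1,\dots,U_d).\G:=\sum_{z}\G(z)\;U_1(:,z_1)\otimes\dots\otimes U_d(:,z_d).
\end{equation}
As in~\cite{SBG}, we call it a nonnegative Tucker decomposition (nTD) when the factors are nonnegative. If the core and the columns of the factors are probability distributions, then~\eqref{eq:td} is a latent variable model for categorical data~\cite{BD}. One draws a hidden vector $Z\sim\G$, and observes $X_k\sim U_k(:,Z_k)$ independently for each $k$. The order is then the number of observed variables, which can be in the thousands.

Saha, Barbarino and Gillis~\cite{SBG} proved that an nTD of any order is essentially unique, with respect to a volume criterion, when its factors satisfy the sufficiently scattered condition (SSC) and the unfoldings of its core have full column rank. Their results concern exact decompositions, and they left the effect of noise open.

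At high order, there are two reasons to doubt that this uniqueness is usable. First, even if the factors are known, the pseudoinverse of $U_1\otimes\dots\otimes U_d$ typically amplifies noise exponentially in $d$. Second, knowing every factor accurately does not determine the core. Let $\mathcal D:=\frac12(e_1^{\otimes d}+e_2^{\otimes d})$ be the diagonal core of ranks two, and take
\begin{equation}\label{eq:example}
U_k'=\begin{bmatrix}1-1/d&1/d\\ 1/d&1-1/d\end{bmatrix},\quad \G'=\mathcal D,
\qquad U_k=I_2,\quad \G=(U_1',\dots,U_d').\mathcal D .
\end{equation}
These are two nTDs of the same tensor, and their factors differ by $O(1/d)$. Yet $\G'(1,\dots,1)=1/2$, while $\G(1,\dots,1)$ tends to $\exp(-1)/2$. We will show that the SSC, which was introduced to remove the rotation ambiguity, overcomes both obstacles.

\paragraph{Outline and contribution of the paper}
We study two questions about nTDs with sufficiently scattered factors, bounded ranks and a well-conditioned core:
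\begin{itemize}
\item Is the decomposition \emph{stable}, uniformly in the order?
\item Can it be \emph{recovered} from samples without a cost exponential in the order?
\end{itemize}
Both answers are positive, with the error on the core measured entrywise. The paper is organized as follows.
\begin{itemize}
\item Section~\ref{sec:prelim} gives the quantitative assumptions and the tools we borrow.
\item Section~\ref{sec:previous} reviews earlier work and summarizes our results in Table~\ref{tab:summary}.
\item Section~\ref{sec:robust} compares two nTDs with scattered factors whose tensors are close. Theorem~\ref{thm:robust} bounds the distances between their factors, their cores and their rank-one terms, independently of $d$ and of the $n_k$'s. The cores may have negative entries.
\item Section~\ref{sec:recovery} gives a recovery procedure for probability cores (Theorem~\ref{thm:recovery}). Its starting point is that all but a bounded number of modes can be identified from pairwise marginals (Lemma~\ref{lem:hidden}).
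\item Section~\ref{sec:lower} proves lower bounds. In particular, a quasi-polynomial dependence on the conditioning is unavoidable for statistical query algorithms, even with separable factors (Theorem~\ref{thm:sq}).
\end{itemize}

\section{Notation, definitions and preliminaries}\label{sec:prelim}

The all-ones vector is $e$, and $e_a$ is the $a$th unit vector. A matrix $U$ is \emph{stochastic} if $U\ge0$ and $U^\top e=e$. We write $\cn{M}$ for the largest $\ell_1$ norm of a column of $M$, which is its operator norm on $\ell_1$. Throughout, $d\ge2$, $2\le r_k\le r$ and $n_k\le n$. Unless stated otherwise, the positive constants $C$ and $c$, and those in $O(\cdot)$, depend only on $r$ and on the parameters $\nu,\kappa$ of Definition~\ref{def:scattered}. They may change from line to line.

\subsection{Tensors}

The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ of a tensor are taken entrywise, and $\langle\phi,\T\rangle=\sum_x\phi(x)\T(x)$. The unfolding $\T_{(k)}$ has its columns indexed by mode $k$, so that~\eqref{eq:td} reads
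\[
\T_{(k)}=\Big(\bigotimes_{l\ne k}U_l\Big)\,\G_{(k)}\,U_k^\top .
\]
For $K\subseteq[d]$, the marginal $\G^K$ is obtained by summing over the indices outside $K$. The marginal on two modes is written as a matrix $\G^{[l,k]}\in\R^{r_l\times r_k}$. If $\Delta$ is a tensor on the modes $K$, we abbreviate $(U_k)_{k\in K}.\Delta$ to $U_K.\Delta$. With stochastic factors, $\T^K=U_K.\G^K$.

\begin{definition}[Conditioned core]\label{def:cond}
Let $0<\sigma\le1/2$. A core with $\|\G\|_1\le1$ is $\sigma$-conditioned if, for every $k$, some matrix $M$ among $\G_{(k)}$ and $\G^{[l,k]}$, $l\ne k$, satisfies $\|M\xi\|_2\ge\sigma\|\xi\|_2$ for all $\xi\in\R^{r_k}$.
\end{definition}

Such a $\sigma$ exists if and only if all unfoldings have full column rank, which is the assumption of~\cite[Theorem~3.2]{SBG}. Allowing pairwise marginals only weakens the requirement, and brings in dense cores such as Markov chains. For the matrix $M$ of the definition,
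\begin{equation}\label{eq:heavy}
\|\xi\|_\infty=1\quad\Longrightarrow\quad \|M\xi\|_1\le1\ \text{ and }\ \|M\xi\|_\infty\ge\|M\xi\|_2^2\ge\sigma^2 .
\end{equation}

\subsection{Scattered matrices}

Let $\mathcal C_p=\{u\in\R^r_+\mid e^\top u\ge p\|u\|_2\}$. For $r\ge3$, a matrix $U\in\R^{n\times r}_+$ satisfies the SSC if and only if $\mathcal C_p\subseteq\cone(U^\top)$ for some $p<\sqrt{r-1}$. For $r=2$, the same holds with $p=1$; see~\cite[Section~7]{SBG} and~\cite{BGS}. This inclusion ignores the sizes of the rows. Under noise, the rows that generate $\mathcal C_p$ must also carry some mass.

\begin{definition}[Scattered matrix]\label{def:scattered}
Let $0<\nu\le1$, $\kappa\ge1$ and $p^2=\max\{1,r-1-\nu\}$. A stochastic matrix $U\in\R^{n\times r}_+$ is $(\nu,\kappa)$-scattered if every $u\in\mathcal C_p$ can be written as $u=U^\top y$ with $0\le y\le\kappa\|u\|_\infty e$.
\end{definition}

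A stochastic matrix satisfies the SSC if and only if it is $(\nu,\kappa)$-scattered for some $\nu$ and $\kappa$. Indeed, by Carath\'eodory's theorem, $y$ can be supported on one of finitely many sets of linearly independent rows, which provides $\kappa$. A separable matrix in which the anchor rows carry mass at least $1/\kappa$ in each column, as in~\cite{AGM}, is $(1,\kappa)$-scattered. From now on, \emph{scattered} means $(\nu,\kappa)$-scattered, and
\[
\beta:=1/\max\{1,\kappa-1\}.
\]

Since $e-e_a\in\mathcal C_p$, each column $a$ of a scattered matrix has a \emph{marker}, that is, a vector $y\in[0,\kappa]^n$ with $U^\top y=e-e_a$. A marker vanishes on the support of $U(:,a)$. Moreover, $v_a=(e-y)^\top Uv$ for every $v$, so
\begin{equation}\label{eq:inj}
\|Uv\|_1\ge\|v\|_\infty/\kappa\ge\|v\|_1/(r\kappa).
\end{equation}

We need a perturbed form of the determinant argument of~\cite{FHS}.

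\begin{lemma}\label{lem:volume}
Let $U$ be scattered and $W$ be stochastic, both $n$-by-$r$. If $\cn{W-UA}\le\eta$ for a matrix $A$ with $|\det A|\ge1$, then $\cn{W-U\Pi}\le C\eta$ for a permutation matrix $\Pi$.
\end{lemma}
\begin{proof}
We may assume that $\eta$ is below a small constant. Let $v$ be a column of $A$. Then $|e^\top v-1|\le\eta$. For $u=U^\top y\in\mathcal C_p$ as in Definition~\ref{def:scattered}, the inequality $W\ge0$ gives $u^\top v=y^\top Uv\ge-\kappa\eta\,e^\top u$. Hence $v+\kappa\eta e$ belongs to the dual cone $\mathcal C_p^*$. Let $\tilde v$ be its multiple with $e^\top\tilde v=1$.

Put $q=\sqrt{1+\nu}$. For $r\ge3$, we have $\mathcal C_p^*=\R^r_++\{x\mid e^\top x\ge q\|x\|_2\}$~\cite[Section~2.1]{BGS}, and for $r=2$ we have $\mathcal C_p^*=\R^2_+$. In both cases, $\tilde v=\lambda+x$ with $\lambda\ge0$, $t:=e^\top x\in[0,1]$ and $\|x\|_2\le t/q$. Therefore
\begin{equation}\label{eq:norm}
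\|\tilde v\|_2\le\|\lambda\|_2+t/q\le1-(1-1/q)\,t\le1 .
\end{equation}
In particular, $v=\tilde v+O(\eta)$, and the matrix with columns $\tilde v$ has a determinant of modulus at least $1-O(\eta)$. By Hadamard's inequality and~\eqref{eq:norm}, each $\tilde v$ has norm at least $1-O(\eta)$. Using~\eqref{eq:norm} again, $t=O(\eta)$ and $\max_a\lambda_a\ge\|\lambda\|_2^2\ge1-O(\eta)$. Each column of $A$ is thus within $O(\eta)$ of a unit vector. These unit vectors are distinct because $|\det A|\ge1$.
\end{proof}

\subsection{Two analytic tools}

The first tool follows from Hadamard's three circles theorem after a M\"obius transformation.

\begin{property}\label{prop:circles}
Let $D\subset\mathbb C$ be a closed disc with center $1$, and let $D'$ be a closed disc of positive radius in its interior. There is $c\in(0,1]$, depending only on $D$ and $D'$, such that every polynomial $F$ with $|F|\le1$ on $D$ and $|F|\le\delta$ on $D'$ satisfies $|F(1)|\le\delta^c$.
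\end{property}

The second is the inequality behind lossy population recovery. It goes back to Moitra and Saks~\cite{MS}, and the exponent below was obtained in~\cite{PSW,DOS}. We view the binomial law $\Bin(j,\mu)$ as a vector indexed by $0,1,2,\dots$

\begin{theorem}[{\cite[Proposition~9]{PSW}}]\label{thm:psw}
For every real vector $\alpha=(\alpha_0,\dots,\alpha_d)$,
\[
|\alpha_0|\le\Big\|\sum_j\alpha_j\Bin(j,1/\kappa)\Big\|_1^{\beta}\;\|\alpha\|_1^{1-\beta}.
\]
\end{theorem}

We use it in the following form. The function $\phi$ does not depend on the matrices $V_k$, so it can be applied to factors that are only approximately known.

\begin{lemma}\label{lem:test}
Let $K\subseteq[d]$, $y_k\in[0,\kappa]^{n_k}$ for $k\in K$, and $0<\ve\le1$. There is a function $\phi$ of $(x_k)_{k\in K}$, affine in each $y_k$, with $|\phi|\le\ve^{1-1/\beta}$ and the following property. For all stochastic matrices $V_k$ such that $u_k:=V_k^\top y_k\le e$, and for all $z$,
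\[
\Big|\Big\langle\phi,\bigotimes_{k\in K}V_k(:,z_k)\Big\rangle-\prod_{k\in K}\big(1-u_k(z_k)\big)\Big|\le\ve .
\]
\end{lemma}
\begin{proof}
Let $\Phi$ be the matrix with columns $\Bin(j,1/\kappa)$, $0\le j\le d$. Theorem~\ref{thm:psw} gives
\[
\alpha_0\le\big(\ve^{1-1/\beta}\|\Phi\alpha\|_1\big)^\beta\big(\ve\|\alpha\|_1\big)^{1-\beta}\le\ve^{1-1/\beta}\|\Phi\alpha\|_1+\ve\|\alpha\|_1 .
\]
The right-hand side is the support function of the polytope $\{\Phi^\top g+h\mid\|g\|_\infty\le\ve^{1-1/\beta},\ \|h\|_\infty\le\ve\}$, which therefore contains $(1,0,\dots,0)$. So there is $g$ with
\begin{equation}\label{eq:lp}
\|g\|_\infty\le\ve^{1-1/\beta},\qquad\big|\E\,g(\Bin(j,1/\kappa))-\ind\{j=0\}\big|\le\ve\quad\text{for }0\le j\le d.
\end{equation}
Define $\phi(x)=\E\,g(\sum_kB_k)$, where the $B_k$ are independent Bernoulli variables with means $y_k(x_k)/\kappa$. If the $x_k$ are themselves drawn independently from $V_k(:,z_k)$, then the $B_k$ are independent with means $u_k(z_k)/\kappa$. Their sum is distributed as $\Bin(N,1/\kappa)$, where $N$ is a sum of independent Bernoulli variables with means $u_k(z_k)$. Since $\Pr(N=0)=\prod_k(1-u_k(z_k))$, the claim follows from~\eqref{eq:lp}.
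\end{proof}

The vector $g$ is found by linear programming, and $\phi(x)$ is then evaluated in $O(d^2)$ operations.\footnote{In statements on running times, the parameters are taken rational. Rounding the bound on $g$ up to an integer only changes the constants.}

\begin{corollary}\label{cor:known}
Let $U_k$, $k\in K$, be scattered, and let $\|\Delta\|_1\le1$ and $|\Delta(a)|\ge\sigma^2$. Let $\phi$ be given by Lemma~\ref{lem:test} for markers of the columns $a_k$ and for $\ve=\sigma^2/2$. Then
\[
\|U_K.\Delta\|_1\ge\big|\langle\ve^{1/\beta-1}\phi,\,U_K.\Delta\rangle\big|\ge(\sigma^2/2)^{1/\beta}.
\]
\end{corollary}
\begin{proof}
The product in Lemma~\ref{lem:test} equals $\ind\{z=a\}$, so $|\langle\phi,U_K.\Delta\rangle|\ge\sigma^2-\ve=\ve$.
\end{proof}

\section{Previous works on the stability and recovery of nTD}\label{sec:previous}

\paragraph{Exact identifiability}
The SSC comes from nonnegative matrix factorization (NMF)~\cite{HSS,FHS,Gil}. Zhou et al.~\cite{Zhou} related the uniqueness of Tucker decompositions to that of NMFs of the unfoldings, and singled out non-uniqueness and the curse of dimensionality as the two drawbacks of the model. Sun and Huang~\cite{SH} proposed a volume criterion under the SSC. A precise statement for any order, and several procedures based on slices and unfoldings, are in~\cite{SBG}.

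\paragraph{Noise}
Agterberg and Zhang~\cite{AZ} estimate the factors of order-3 nTDs under separability. Barbarino, Gillis and Saha~\cite{BGS} proved that minimum-volume NMF is robust under an expanded SSC. For the canonical polyadic decomposition, there is a robust version of Kruskal's theorem~\cite{BCV}. We are not aware of an earlier perturbation bound for nTD that is uniform in the order. Example~\eqref{eq:example} shows that closeness of the factors, mode by mode, does not imply one.

\paragraph{Population recovery}
Estimating the entries of $\G$ from samples when the factors are \emph{known} is the population recovery problem~\cite{DRWY}. Consider the erasure factor
\begin{equation}\label{eq:erasure}
E_\kappa=\begin{bmatrix}1/\kappa&0\\0&1/\kappa\\1-1/\kappa&1-1/\kappa\end{bmatrix}.
\end{equation}
With this factor, estimating one entry within $\ve$ takes $\ve^{-2/\beta}$ samples, up to logarithmic factors, in the worst case over $d$~\cite{PSW}. Flammia and O'Donnell~\cite{FO} noted that the same methods handle one-sided bit flips. For symmetric bit flips, whose factor has no zero, $\exp(\Omega(d^{1/3}))$ samples are needed~\cite{PSW,DOS}. Lovett and Zhang~\cite{LZ} allow unknown flip probabilities when the core is sparse. From this literature we use Theorem~\ref{thm:psw} and the branch-and-prune search of~\cite{DRWY}.

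\paragraph{Mixtures of product distributions}
An nTD with a probability core is a mixture of product distributions, with one component for each nonzero entry of the core. The cost of the algorithms of~\cite{FOS,CM} grows superpolynomially with the number of components, which in our setting can be $r^d$.

\paragraph{How our work goes beyond the state of the art}
We allow all factors to be unknown, different from each other and non-separable, and we allow the core to be dense. We do not assume that the modes can be identified from marginals of bounded order. Table~\ref{tab:summary} lists the results.

\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.25}
\caption{Results for scattered factors and a $\sigma$-conditioned core. The last four rows concern probability cores. ``Gap'' means that $n$ is bounded and that the nonzero entries of the factors are bounded away from zero. We write $L=\log(1/\sigma)$.}\label{tab:summary}
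\medskip
\begin{tabular}{l|l|l}
Result&Setting&Guarantee\\ \hline
Theorem~\ref{thm:robust}&$\ell_1$ noise&error bounds independent of $d$ and $n$\\ \hline
Theorem~\ref{thm:recovery}(1)&samples&$(nd/(\sigma\ve))^C$ samples\\
Theorem~\ref{thm:recovery}(2)&samples&time $n^{C/\sigma^2}(d/\ve)^C$\\
Theorem~\ref{thm:recovery}(3)&samples, gap&$\sigma^{-CL}\ve^{-2/\beta}\log(d/\ve)$ samples, time $\sigma^{-CL}(d/\ve)^C$\\ \hline
Theorem~\ref{thm:sq}&statistical queries, gap&cost at least $\sigma^{-cL}$
\end{tabular}
\end{table}

\section{Robust identifiability at any order}\label{sec:robust}

\begin{assumption}\label{ass:basic}
The tensor $\T$ has an nTD $\T=(U_1,\dots,U_d).\G$ in which every $U_k\in\R^{n_k\times r_k}_+$ is $(\nu,\kappa)$-scattered and $\|\G\|_1\le1$.
\end{assumption}

The next theorem says that any decomposition of this kind that fits the data well is close to the groundtruth.

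\begin{theorem}\label{thm:robust}
Let $\T=(U_1,\dots,U_d).\G$ and $\T'=(U_1',\dots,U_d').\G'$ satisfy Assumption~\ref{ass:basic}, with the same dimensions and ranks. Suppose that $\G$ is $\sigma$-conditioned and that $\|\T-\T'\|_1\le\delta$, where $0<\delta\le1$. Then, after permuting the columns of each $U_k'$ and the slices of $\G'$ accordingly,
\begin{enumerate}
\item $\cn{U_k-U_k'}\le C\sigma^{-2/\beta}\delta$ for all $k$;
\item $\|\G-\G'\|_\infty\le6\delta^\beta+C\sigma^{-2/\beta}\delta$;
\item for every index $a$ of the core,
\[
\Big\|\G(a)\bigotimes_{k=1}^dU_k(:,a_k)-\G'(a)\bigotimes_{k=1}^dU_k'(:,a_k)\Big\|_1\le C\big(\sigma^{-2/\beta}\delta\big)^c .
\]
\end{enumerate}
The constants $C$ and $c$ depend only on $r$, $\nu$ and $\kappa$.
\end{theorem}

Deducing part~3 from the first two parts would cost a factor $d$, so it needs its own argument. All three bounds are trivial unless $\sigma^{-2/\beta}\delta$ is below a small constant, which we assume in the proofs.

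\subsection{The factors}

\begin{proof}[Proof of part 1]
Fix $k$, and let $s=(\sigma^2/2)^{1/\beta}$. We claim that
\begin{equation}\label{eq:span}
\Big\|\Big(\bigotimes_{l\ne k}U_l\Big)\G_{(k)}\,\xi\Big\|_1\ge s\|\xi\|_\infty\quad\text{for all }\xi .
\end{equation}
If the matrix $M$ of Definition~\ref{def:cond} is $\G_{(k)}$, this follows from~\eqref{eq:heavy} and Corollary~\ref{cor:known}. If $M=\G^{[l,k]}$, summing over the other modes shows that the left-hand side is at least $\|U_lM\xi\|_1$, and the same argument applies.

Let $\|h\|_\infty\le1$ and $U_k'^\top h=0$. Then $\T'_{(k)}h=0$, so $\|\T_{(k)}h\|_1\le\delta$, and~\eqref{eq:span} gives $\|U_k^\top h\|_\infty\le\delta/s$. By the duality between $\ell_1$ and $\ell_\infty$, each column of $U_k$ is within $\ell_1$ distance $\delta/s$ of the range of $U_k'$. Thus $\cn{U_k-U_k'A}\le\delta/s$ for some square matrix $A$. By~\eqref{eq:inj},
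\[
\|Av\|_1\ge\|U_k'Av\|_1\ge\|U_kv\|_1-(\delta/s)\|v\|_1\ge\|v\|_1/(2r\kappa).
\]
So $A$ is invertible and $\cn{U_k'-U_kA^{-1}}\le2r\kappa\delta/s$. One of $|\det A|$ and $|\det A^{-1}|$ is at least one, and Lemma~\ref{lem:volume} applies in either case.
\end{proof}

In the rest of this section, the permutations have been applied, and $\cn{U_k-U_k'}\le\eta$ for all $k$, where $\eta=C\sigma^{-2/\beta}\delta\ge\delta$.

\subsection{The core}

A marker for $U_k(:,a_k)$ need not vanish on the support of $U_k'(:,a_k)$, and these small errors can add up over the $d$ modes. However, nonnegativity forces them all to have the same sign. This gives a one-sided comparison, and the markers of $U_k'$ give the other side.

\begin{proof}[Proof of part 2]
Fix $a$. Let $y_k$ be a marker for column $a_k$ of $U_k$, divided by $1+\kappa\eta$. The vectors $u_k=U_k^\top y_k$ and $u_k'=U_k'^\top y_k$ have entries in $[0,1]$. Their entries at $b\ne a_k$ are at least $1-2\kappa\eta$, and $u_k(a_k)=0$. Hence, for $z\ne a$, both $\prod_k(1-u_k(z_k))$ and $\prod_k(1-u_k'(z_k))$ lie in $[0,2\kappa\eta]$.

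Let $\phi$ be given by Lemma~\ref{lem:test} with $\ve=\delta^\beta$, and put $\lambda=\prod_k(1-u_k'(a_k))\in[0,1]$. Since both cores have $\ell_1$ norm at most one,
\[
|\langle\phi,\T\rangle-\G(a)|\le\ve+2\kappa\eta,\qquad|\langle\phi,\T'\rangle-\lambda\G'(a)|\le\ve+2\kappa\eta .
\]
Moreover, $|\langle\phi,\T-\T'\rangle|\le\ve^{1-1/\beta}\delta=\ve$. It follows that
\[
|\G(a)-\lambda\G'(a)|\le\rho:=3\delta^\beta+4\kappa\eta .
\]
This argument is symmetric in the two decompositions, and both cores may be negated. We may therefore assume that $\G(a)\ge|\G'(a)|$. If $\G'(a)\ge0$, then $0\le\G(a)-\G'(a)\le\G(a)-\lambda\G'(a)\le\rho$. If $\G'(a)<0$, then $\G(a)\le\rho$, so $|\G(a)-\G'(a)|\le2\rho$.
\end{proof}

\subsection{The rank-one terms}

To compare two product distributions, it is enough to compare the characteristic functions of one well-chosen sum $\sum_kh_k(x_k)$. We extract these from the tensors by perturbing the markers, using the margin $\nu$.

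\begin{proof}[Proof of part 3]
Fix $a$, and write $P_k=U_k(:,a_k)$ and $P_k'=U_k'(:,a_k)$. Let $\theta>0$ be a sufficiently small constant. Let $h_k\in\R^{n_k}$ satisfy $\|h_k\|_\infty\le\theta$, and put $\chi_k=\exp(\mathrm ih_k)$ entrywise.

\emph{Perturbed markers.} There is a constant $\nu'\in(0,1]$ such that the vectors $e-e_{a_k}\pm\nu'e_b$, for $b\ne a_k$, belong to the cone $\mathcal C_p$ of mode $k$. Write them as $U_k^\top y_k^{b,\pm}$ with $0\le y_k^{b,\pm}\le2\kappa e$, and let $y_k$ be the average of all the $y_k^{b,\pm}$. Then $U_k^\top y_k=e-e_{a_k}$ and $y_k^{b,\pm}\le2ry_k$. Define
\[
\tilde y_k=y_k+\sum_{b\ne a_k}\big((U_k^\top\chi_k)_b-1\big)\frac{y_k^{b,+}-y_k^{b,-}}{2\nu'},\qquad f_k(w)=\chi_k-w\tilde y_k\quad(w\in\mathbb C).
\]
We have $|\tilde y_k-y_k|\le C\theta y_k$ entrywise, and
\begin{equation}\label{eq:fk}
(U_k^\top f_k(w))_{a_k}=P_k^\top\chi_k,\qquad(U_k^\top f_k(w))_b=(1-w)(U_k^\top\chi_k)_b\quad\text{for }b\ne a_k .
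\end{equation}
Let $\tau_k=P_k'^\top y_k$. Since $P_k^\top y_k=0$, we have $0\le\tau_k\le2\kappa\eta$.

\emph{Analytic continuation.} With $w_0=1/(8\kappa)$, consider
\[
F(w)=\Big\langle\bigotimes_kf_k(w),\T-\T'\Big\rangle,\quad D'=\{|w-w_0|\le w_0/2\},\quad D=\{|w-1|\le1-w_0/4\}.
\]
We use that $|1-t\zeta|\le1$ whenever $t\ge0$ and $t|\zeta|^2\le2\operatorname{Re}\zeta$.

For $w\in D'$, each entry of $f_k(w)$ has modulus $|1-t\zeta|$, where $0\le t\le2\kappa$ and $\zeta=w(1+O(\theta))$. Here $t|\zeta|^2\le\frac9{16}w_0(1+O(\theta))$ and $2\operatorname{Re}\zeta\ge w_0(1-O(\theta))$. So $\|f_k(w)\|_\infty\le1$, and $|F|\le\delta$ on $D'$.

For $w\in D$, we claim that all entries of $U_k^\top f_k(w)$ and $U_k'^\top f_k(w)$ have modulus at most one. For $U_k$ this is clear from~\eqref{eq:fk}. For $U_k'$ and $b\ne a_k$, the modulus is at most $1-w_0/4+O(\eta)$. The remaining entry is $(P_k'^\top\chi_k)(1-\tau_k\zeta)$ with $\zeta=w(1+O(\theta))$. Here $\operatorname{Re}\zeta\ge w_0/8$, $|\zeta|\le3$ and $\tau_k\le2\kappa\eta$, which proves the claim for small $\eta$. Hence $|F|\le2$ on $D$, and Property~\ref{prop:circles} gives $|F(1)|\le2\delta^c$.

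At $w=1$, the indices $z\ne a$ contribute nothing to $\langle\bigotimes_kf_k,\T\rangle$, by~\eqref{eq:fk}. They contribute $O(\eta)$ in total to $\langle\bigotimes_kf_k,\T'\rangle$, since each product contains a factor that is $O(\eta)$. Using part~2 to replace $\G'(a)$ by $\G(a)$, we obtain
\begin{equation}\label{eq:char}
|\G(a)|\;\Big|\prod_kP_k^\top\chi_k-\prod_k\big(P_k'^\top\chi_k-P_k'^\top\tilde y_k\big)\Big|\le\rho:=C\eta^c .
\end{equation}
When all $h_k$ are zero, this reads $|\G(a)|\,(1-\prod_k(1-\tau_k))\le\rho$, and hence $|\G(a)|\min\{1,\sum_k\tau_k\}\le2\rho$. For general $h_k$, we have $|P_k'^\top\tilde y_k|\le2\tau_k$, and all the factors have modulus at most one. Dropping the terms $P_k'^\top\tilde y_k$ therefore changes the second product in~\eqref{eq:char} by at most $2\min\{1,\sum_k\tau_k\}$, so
\begin{equation}\label{eq:char2}
|\G(a)|\;\Big|\prod_kP_k^\top\chi_k-\prod_kP_k'^\top\chi_k\Big|\le5\rho .
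\end{equation}

\emph{Choice of the $h_k$.} With the convention $0/0=0$, let
\[
H_k=\sum_x\frac{(P_k(x)-P_k'(x))^2}{P_k(x)+P_k'(x)}\le\eta,\quad H=\sum_kH_k,\quad t=\frac{\theta}{\max\{1,H\}},\quad h_k=t\,\frac{P_k-P_k'}{P_k+P_k'} .
\]
Then $P_k^\top h_k=-P_k'^\top h_k=tH_k/2$ and $(P_k+P_k')^\top h_k^2=t^2H_k$. By Taylor's formula, $P_k^\top\chi_k$ and $P_k'^\top\chi_k$ equal $\exp(\pm\mathrm itH_k/2+O(t^2H_k))$. Since $t\le\theta$ and $tH\le\theta$, the two products in~\eqref{eq:char2} equal $1\pm\mathrm itH/2+O(\theta tH)$. They differ by at least $tH/2=\frac\theta2\min\{1,H\}$, so $|\G(a)|\min\{1,H\}\le10\rho/\theta$.

Finally, the squared Hellinger distance $\|\sqrt{P_k}-\sqrt{P_k'}\|_2^2$ is at most $H_k$, and it is subadditive over products. The $\ell_1$ distance is at most twice the Hellinger distance. Hence $\|\bigotimes_kP_k-\bigotimes_kP_k'\|_1^2\le4\min\{1,H\}$. As $|\G(a)|\le1$, we get $|\G(a)|\,\|\bigotimes_kP_k-\bigotimes_kP_k'\|_1=O(\sqrt\rho)$, and part~2 completes the proof.
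\end{proof}

\begin{remark}[Two restrictions that cannot be dropped]
By example~\eqref{eq:example}, part~2 fails if the $U_k'$ are merely stochastic. It also fails if the core error is measured in $\ell_1$. Indeed, take all factors equal to $E_2$, and take the cores $\frac78\mathcal D+\frac18\mathcal P_\pm$, where $\mathcal P_\pm$ is uniform on the indices of even or odd sum. They are $\frac14$-conditioned and at $\ell_1$ distance $\frac14$, while the tensors are at $\ell_1$ distance $2^{-d-2}$.
\end{remark}

\section{Recovery from samples}\label{sec:recovery}

\begin{assumption}\label{ass:prob}
The tensor $\T$ satisfies Assumption~\ref{ass:basic}, and $\G$ is a $\sigma$-conditioned probability distribution. The ranks $r_k$ and the parameters $\nu,\kappa,\sigma$ are known.
\end{assumption}

We say that the factors have \emph{gap} $\gamma$ if their nonzero entries are at least $\gamma$. An \emph{$\ve$-recovery} consists of stochastic matrices $W_k$ and a tensor $\widehat\G$, given by its nonzero entries, such that, up to permutations,
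\[
\cn{W_k-U_k}\le\ve\ \text{ for all }k,\qquad\|\widehat\G-\G\|_\infty\le\ve .
\]

\begin{theorem}\label{thm:recovery}
Let Assumption~\ref{ass:prob} hold and let $0<\ve\le1/2$. From independent samples of $\T$, an $\ve$-recovery can be computed with probability at least $0.99$ in each of the following ways:
\begin{enumerate}
\item with $(nd/(\sigma\ve))^C$ samples, in time $2^{Cn/\sigma^2}(d/\ve)^C$;
\item with $n^{C/\sigma^2}(d/\ve)^C$ samples and time;
\item if the factors have a known gap $\gamma$, with $\sigma^{-C\log(1/\sigma)}\,\ve^{-2/\beta}\log(d/\ve)$ samples, in time $\sigma^{-C\log(1/\sigma)}(d/\ve)^C$.
\end{enumerate}
The constant $C$ depends only on $r,\nu,\kappa$ and, in part~3, on $n$ and $\gamma$.
\end{theorem}

We describe the algorithm in terms of statistical queries~\cite{Kea}. A \emph{query} is a function $\phi$ of $x$ with values in $[-1,1]$, and an answer with \emph{tolerance} $\tau$ is a number within $\tau$ of $\E\,\phi(X)=\langle\phi,\T\rangle$. The next four subsections provide the ingredients, and Section~\ref{sec:procedure} assembles them.

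\subsection{Computing one factor}

If a query $\phi$ does not depend on $x_k$, then $\phi(X)$ and $X_k$ are independent given $Z$. Hence
\[
\E[\phi(X)\,e_{X_k}]=U_kb_\phi,\qquad\text{where }b_\phi:=\E[\phi(X)\,e_{Z_k}]\text{ satisfies }\|b_\phi\|_1\le1 .
\]
A family $\F$ of such queries \emph{spans mode $k$ at level $s$} if $\max_{\phi\in\F}|b_\phi^\top\xi|\ge s\|\xi\|_\infty$ for all $\xi$.

\begin{lemma}\label{lem:factor}
Let $\F$ be a finite family of queries that do not depend on $x_k$, and let $s,\eta\in(0,1]$. With $n|\F|$ queries of tolerance $\tau=\eta(s/n)^C$ and $|\F|\,n^C$ operations, one can either report failure or compute a stochastic $W_k$ with $\cn{W_k-U_k\Pi}\le\eta$ for a permutation matrix $\Pi$. Failure is not reported if $\F$ spans mode $k$ at level $s$.
\end{lemma}
\begin{proof}
We drop the index $k$. The queries give vectors $g_\phi$ with $\|g_\phi-Ub_\phi\|_\infty\le\tau$. Select $r$ of them greedily, each as far as possible in $\ell_2$ from the span of the previous ones, as in the successive projection algorithm~\cite[Chapter~7]{Gil}. Report failure if one of these distances is below $s_0:=s/(2r\kappa\sqrt n)$.

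Suppose that $\F$ spans at level $s$. At each step, some unit vector $u$ in the range of $U$ is orthogonal to the vectors selected so far. By~\eqref{eq:inj}, the smallest singular value of $U$ is at least $1/(\kappa\sqrt{nr})$, so $\|U^\top u\|_\infty\ge1/(r\kappa\sqrt n)$. Hence $|u^\top g_\phi|\ge2s_0-\sqrt n\,\tau\ge s_0$ for some $\phi$, and there is no failure.

Now suppose only that there is no failure. The selected vectors form a matrix $V=UB+E$, where the entries of $E$ are at most $\tau$ in modulus. Its columns have norm at most $2$ and $\det(V^\top V)\ge s_0^{2r}$. Its smallest singular value is thus at least $1/\Lambda$, for a known $\Lambda=(n/s)^{O(1)}$. For $C$ large enough, it follows that $B$ is invertible and $\|B^{-1}\|_2\le2\sqrt r\Lambda$. Put $\rho=2r\Lambda\tau$, and maximize $|\det A|$ over the matrices whose columns lie in
\[
\mathcal P=\{v\in\R^r\mid Vv\ge-\rho e,\ |e^\top Vv-1|\le n\rho\}.
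\]
For $v\in\mathcal P$, normalizing the positive part of $Vv$ gives a stochastic vector within $\ell_1$ distance $3n\rho$ of $Vv$. In particular, $\|v\|_2\le2\Lambda$ and $\|Ev\|_1\le n\rho$. So $\mathcal P$ is a polytope, with at most $(n+2)^r$ vertices. Since $|\det A|$ is convex in each column, an optimal $A$ is found by trying all $r$-tuples of vertices.

The matrix $B^{-1}$ is feasible, because $VB^{-1}=U+EB^{-1}$. Hence $|\det(BA)|\ge1$. The stochastic matrix $W$ obtained from $VA$ satisfies $\cn{W-UBA}\le4n\rho$. Lemma~\ref{lem:volume} concludes, for $C$ large enough.
\end{proof}

Whenever some $W_k$ has been computed, we relabel the values of $Z_k$ so that $\Pi=I$.

\subsection{Most modes are visible in pairwise marginals}

Call mode $k$ \emph{hidden} if there is $\xi_k$ with $\|\xi_k\|_\infty=1$ such that $\|\G^{[l,k]}\xi_k\|_1<\sigma^2/(2r)$ for all $l\ne k$. For example, if $d\ge3$ and $\G$ is uniform on the binary strings of even sum, then every mode is hidden, although all unfoldings have full column rank. That core is badly conditioned for large $d$, and the next lemma shows that it has to be. The proof resembles the classical lower bound on the size of pairwise independent sample spaces; see, e.g.,~\cite{ABI}.

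\begin{lemma}\label{lem:hidden}
In a $\sigma$-conditioned probability core, every hidden mode $k$ satisfies $\|\G_{(k)}\xi\|_2\ge\sigma\|\xi\|_2$ for all $\xi$. There are at most $m:=\lfloor2r/\sigma^2\rfloor$ hidden modes.
\end{lemma}
\begin{proof}
For a hidden mode, $\xi_k$ rules out all pairwise marginals in Definition~\ref{def:cond}, which proves the first claim. Let $\mathcal H$ be the set of hidden modes, and let $s=\sigma^2/(2r)$. Consider the matrix $R$ with entries $R(z,k)=\sqrt{\G(z)}\,\xi_k(z_k)$, for $k\in\mathcal H$. The diagonal entries of $R^\top R$ are at most one, and its other entries $\xi_l^\top\G^{[l,k]}\xi_k$ are at most $s$ in modulus. So $\|R\|_2^2\le1+s|\mathcal H|$, and the same bound holds for the squared norm of each row of $R$. Averaging over the rows with weights $\G(z)$, and using the Cauchy--Schwarz inequality along mode $k$, we get
\[
1+s|\mathcal H|\ge\sum_{k\in\mathcal H}\sum_z\G(z)^2\xi_k(z_k)^2\ge\frac1r\sum_{k\in\mathcal H}\|\G_{(k)}\xi_k\|_2^2\ge2s|\mathcal H| .
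\]
Hence $|\mathcal H|\le1/s$.
\end{proof}

\subsection{Computing large entries from approximate factors}

\begin{lemma}\label{lem:select}
Let $I\subseteq[d]$ and $0<\ve\le1$. Suppose that we know matrices $W_k$ with $\cn{W_k-U_k}\le\eta$ for $k\in I$, where $\eta\le\ve/(4\kappa d)$. If the factors have gap $\gamma$, it is enough that $\eta\le\gamma\ve/(4\kappa)$.
\begin{enumerate}
\item For each index $a$ on the modes $I$, one can construct a function $\phi_a$ of $x_I$ such that $|\phi_a|\le\ve^{1-1/\beta}$ and $|\E[\phi_a(X)\mid Z]-\ind\{Z_I=a\}|\le2\ve$.
\item With tolerance $\ve^{1/\beta}$, one can compute a list of at most $1/\ve$ indices that contains every $a$ with $\G^I(a)\ge7\ve$, and estimate $\G^I$ within $3\ve$ on this list. The queries belong to a set of size at most $dr/\ve$ that does not depend on the answers.
\end{enumerate}
\end{lemma}
\begin{proof}
If $I$ is empty, take $\phi_a=1$. Otherwise, for each $k\in I$ and each column $b$, find by linear programming $y\in[0,\kappa]^{n_k}$ with $\|W_k^\top y-(e-e_b)\|_\infty\le\kappa\eta$. In the gap case, also require $y(x)=0$ whenever $W_k(x,b)\ge\gamma/2$. Since $\eta<\gamma/2$, these $x$ form exactly the support of $U_k(:,b)$. In both cases, a marker is a feasible solution.

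Divide $y$ by $1+2\kappa\eta$. Then $u=U_k^\top y$ has entries in $[0,1]$, and $u(b')\ge1-4\kappa\eta$ for $b'\ne b$. Moreover, $u(b)\le2\kappa\eta$, and $u(b)=0$ in the gap case. Apply Lemma~\ref{lem:test} to the vectors obtained for $b=a_k$. The product $\prod_k(1-u_k(z_k))$ is at most $4\kappa\eta\le\ve$ for $z_I\ne a$, and at least $1-\ve$ for $z_I=a$. This proves part~1.

For part~2, we use the search of~\cite{DRWY}. Order the modes of $I$. By part~1 applied to an initial segment of $I$, one query estimates the probability of any prefix of $Z_I$ within $3\ve$. Starting from the empty prefix, extend each retained prefix in all possible ways, and retain the extensions whose estimate is at least $4\ve$. All prefixes of probability at least $7\ve$ are retained, and all retained prefixes have probability at least $\ve$. There are at most $1/\ve$ prefixes of each length with probability at least $\ve$, and only their extensions are queried.
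\end{proof}

\subsection{Testing the remaining modes}

It remains to handle a few modes whose factors are all unknown, and which may only be identifiable jointly. We say that a family $\F$ of queries on the modes $K$ \emph{detects at level $s$} if, for every tensor $\Delta$ with $|\Delta|\le\G^K$ entrywise and $\|\Delta\|_\infty\ge\sigma^2$, some $\psi\in\F$ satisfies $|\langle\psi,U_K.\Delta\rangle|\ge s$.

\begin{lemma}\label{lem:detect}
Let $|K|\le m$. Without knowing the factors, one can construct a family $\F$ that detects at a known level $s\le\sigma^2$, with any of the following parameters:
\begin{enumerate}
\item $|\F|\le2^{nm}$ and $s=(\sigma^2/2)^{1/\beta}$;
\item $|\F|\le n^m$ and $s=n^{-m}(\sigma^2/2)^{1/\beta}$;
\item $|\F|\le\sigma^{-C\log(1/\sigma)}$ and $s=\sigma^{C\log(1/\sigma)}$, if the factors have gap $\gamma$. This construction uses at most $\sigma^{-C\log(1/\sigma)}$ queries of tolerance $\sigma^C$, and $C$ also depends on $n$ and $\gamma$.
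\end{enumerate}
\end{lemma}
\begin{proof}
If $K$ is empty, take $\F=\{1\}$. Otherwise, let $\omega=\sigma^2$, and let $\Delta$ be as above, with $|\Delta(a)|\ge\omega$.

For part~1, take the functions $\ve^{1/\beta-1}\phi$ of Lemma~\ref{lem:test}, for $\ve=\omega/2$ and all choices $y_l\in\{0,\kappa\}^{n_l}$. Since $\phi$ is affine in each $y_l$, the function of Corollary~\ref{cor:known} is a convex combination of them. For part~2, take the indicators of points, and use the $\ell_1$ bound of the same corollary. Part~3 takes two steps.

\emph{Listing the supports.} Let $P_l=U_l(:,a_l)$ have support $B_l$, and put $P=\bigotimes_{l\in K}P_l$ and $Q=\T^K$. Then $Q\ge\G^K(a)P\ge\omega P$. For a partial assignment $x_S$, with $S\subseteq K$, write $P(x_S)$ and $Q(x_S)$ for its probabilities. Among the assignments with $P(x_S)>0$, choose one that maximizes
\[
(1-\gamma/4)^{|S|}\,P(x_S)/Q(x_S).
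\]
(Similar maximal restrictions are used in communication complexity~\cite{GLMWZ}.) The empty assignment has value one, and $P(x_S)/Q(x_S)\le1/\omega$. So $|S|\le t_1:=\lceil(4/\gamma)\log(1/\omega)\rceil$ and $Q(x_S)\ge\omega\gamma^{t_1}$. By maximality, for all $l\in K\setminus S$ and $x\in B_l$,
\[
Q(x_l=x\mid x_S)\ge(1-\gamma/4)P_l(x).
\]
This conditional probability is thus at least $3\gamma/4$ for $x\in B_l$. Summing the inequality over $B_l$ shows that it is at most $\gamma/4$ for $x\notin B_l$. Comparing estimates of $Q(x_S,x_l=x)$ and $\frac\gamma2Q(x_S)$, with tolerance $\omega\gamma^{t_1+1}/8$, therefore gives $B_l$ for all $l\in K\setminus S$.

We do this for all assignments on at most $t_1$ modes, and for $l\in S$ we try all subsets of $[n_l]$. The result is a list of at most $(1+mn2^n)^{t_1}$ tuples of sets. It does not depend on $\Delta$, and it contains $(B_l)_{l\in K}$. Let $t=O(\log(1/\sigma))$ be the integer chosen below. We take for $\F$ all functions
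\[
\psi(x)=\ind\{x_S=v\}\prod_{l\in K\setminus S}\ind\{x_l\in\widehat B_l\},
\]
where $(\widehat B_l)$ is in the list, $|S|\le t$, and $v$ is an assignment on $S$. Its size is as claimed.

\emph{Detection.} Let $M=\max_{\psi\in\F}|\langle\psi,U_K.\Delta\rangle|$, and let $y_l$ be a marker for column $a_l$ of $U_l$. The vector $\theta_l=U_l^\top\ind_{B_l}$ has $\theta_l(a_l)=1$. For $b\ne a_l$, we have $\theta_l(b)\le1-1/\kappa$, because $y_l$ vanishes on $B_l$, is at most $\kappa$, and has mean one under $U_l(:,b)$. Put $h_l=\ind_{B_l}-e+y_l$, so that $\|h_l\|_\infty\le\kappa$ and $U_l^\top h_l=\theta_l-e_{a_l}$. Consider the polynomial
\[
F(w)=\sum_jF_jw^j:=\Big\langle\bigotimes_{l\in K}(\ind_{B_l}-wh_l),\,U_K.\Delta\Big\rangle=\sum_z\Delta(z)\prod_{l:\,z_l\ne a_l}(1-w)\,\theta_l(z_l).
\]
The last expression shows that $F(1)=\Delta(a)$, and that $|F|\le1$ on $D=\{|w-1|\le1+1/\kappa\}$. Cauchy's estimate then gives $|F_j|\le\kappa^j$. For $j\le t$, expanding each $h_l$ into indicators of points gives $|F_j|\le(mn\kappa)^jM$. On $D'=\{|w|\le1/(2\kappa)\}$, we thus have $|F|\le(1+mn\kappa)^tM+2^{-t}$. By Property~\ref{prop:circles},
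\[
\omega\le|F(1)|\le\big((1+mn\kappa)^tM+2^{-t}\big)^c .
\]
Choosing $t=\lceil\log_2(2\omega^{-1/c})\rceil$ yields $M\ge\frac12\omega^{1/c}(1+mn\kappa)^{-t}\ge\sigma^{C\log(1/\sigma)}$.
\end{proof}

\subsection{The procedure}\label{sec:procedure}

For each part of Theorem~\ref{thm:recovery}, let $s$ be the level in the corresponding part of Lemma~\ref{lem:detect}. Put $\ve_1=s/8$ and $\ve_2=\ve/7$. Let $\eta=\min\{\ve_1,\ve_2\}/(4\kappa d)$ in parts~1 and~2, and $\eta=\gamma\min\{\ve_1,\ve_2\}/(4\kappa)$ in part~3.

\medskip
\noindent\fbox{\parbox{0.97\linewidth}{
\begin{center}\textbf{Procedure 1: Recovery of an order-$d$ nTD under Assumption~\ref{ass:prob}}\end{center}
\begin{enumerate}
\item Computation of most factors: For each $k$, apply Lemma~\ref{lem:factor} to the queries $\ind\{x_l=x\}$, for $l\ne k$ and $x\in[n_l]$, with level $\sigma^2/(2r^2\kappa n)$ and accuracy $\eta$. Let $J$ be the set of modes where it fails, and let $I=[d]\setminus J$.
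\item Large entries of $\G^I$: Apply Lemma~\ref{lem:select} to $I$ and $\ve_1$, to obtain a list $\mathcal L$ and the functions $\phi_a$ for $a\in\mathcal L$.
\item Detecting families: For each $k\in J$, construct a family $\F_k$ on the modes $J\setminus\{k\}$ by Lemma~\ref{lem:detect}.
\item Computation of the other factors: For each $k\in J$, apply Lemma~\ref{lem:factor} to the queries $\ve_1^{1/\beta-1}\phi_a\psi$, for $a\in\mathcal L$ and $\psi\in\F_k$, with level $\ve_1^{1/\beta}$ and accuracy $\eta$.
\item Computation of $\widehat\G$: Apply Lemma~\ref{lem:select} to $[d]$ and $\ve_2$. Return the estimates on the list, and zero elsewhere.
\end{enumerate}
}}
\medskip

\begin{proof}[Proof of Theorem~\ref{thm:recovery}]
Assume first that all answers are within the required tolerances. Let $k$ be a mode that is not hidden, and let $\|\xi\|_\infty=1$. By~\eqref{eq:inj}, there is $l$ with $\|U_l\G^{[l,k]}\xi\|_\infty\ge\sigma^2/(2r^2\kappa n)$. The entries of this vector are the numbers $b_\phi^\top\xi$ for $\phi=\ind\{x_l=x\}$, so Step~1 does not fail at $k$. Hence all modes of $J$ are hidden, and $|J|\le m$ by Lemma~\ref{lem:hidden}.

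Let $k\in J$, $K=J\setminus\{k\}$ and $\|\xi\|_\infty=1$. By Lemma~\ref{lem:hidden} and~\eqref{eq:heavy}, the tensor $\Gamma=\G_{(k)}\xi$ has an entry $\Gamma(a,a')$ of modulus at least $\sigma^2$, where $a$ is indexed by $I$ and $a'$ by $K$. Since $|\Gamma|\le\G^{I\cup K}$, we have $\G^I(a)\ge\sigma^2\ge7\ve_1$, so $a\in\mathcal L$. The slice $\Delta=\Gamma(a,\cdot)$ satisfies $|\Delta|\le\G^K$, so some $\psi\in\F_k$ has $|\langle\psi,U_K.\Delta\rangle|\ge s$. By conditional independence and Lemma~\ref{lem:select},
\[
\big|\E[\phi_a(X)\psi(X)\xi(Z_k)]\big|=\Big|\sum_{z_I,z_K}\Gamma(z_I,z_K)\,\E[\phi_a\mid z_I]\,\E[\psi\mid z_K]\Big|\ge s-2\ve_1\ge\ve_1 .
\]
The queries of Step~4 therefore span mode $k$ at level $\ve_1^{1/\beta}$. After that step, all factors are known within $\eta\le\ve$, and Step~5 returns a core with entrywise error at most $7\ve_2=\ve$.

We now count. Since $s\le\sigma^2$ and $\beta\le1$, all the lemmas apply with the tolerance
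\[
\tau=(s/n)^C\ve^{1/\beta}/d\quad\text{in parts 1 and 2},\qquad\tau=s^C\ve^{1/\beta}\quad\text{in part 3}.
\]
Given the previous steps, the queries of each step belong to a fixed set, as long as the answers are within tolerance. This set has size at most $q=f\cdot(nd/(s\ve))^C$, where $f$ is the bound on $|\F|$ in Lemma~\ref{lem:detect}. We answer the queries by empirical means, with a fresh batch of samples for each of the five steps. By Hoeffding's inequality and a union bound, batches of size $O(\tau^{-2}\log q)$ make all answers valid with probability at least $0.99$. The running time is polynomial in $q$ and $1/\tau$. Substituting the three pairs $(f,s)$ gives the three bounds.
\end{proof}

Since only statistical queries are used, the procedure also works if the samples come from any distribution within $\ell_1$ distance $\tau/2$ of $\T$. In part~3, this allowed misspecification does not depend on $d$.

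\section{Lower bounds}\label{sec:lower}

We examine the dependence of Theorem~\ref{thm:recovery}(3) on $\sigma$, $d$ and $\ve$, one parameter at a time.

\subsection{Dependence on the conditioning}

In the \emph{sparse noisy parity problem}, one must find an unknown set $J\subseteq[d]$ of size $t$. Each sample is a uniform vector $x\in\{\pm1\}^d$ with a label that equals $\prod_{j\in J}x_j$ with probability $3/4$, and its opposite otherwise. The best algorithms we know of take time $d^{\Omega(t)}$ for $t=\log_2d$; see~\cite{Val}. This problem is a standard source of hardness for mixtures~\cite{CM}. The point of the next construction is to embed it in an nTD in which \emph{every} mode is identifiable.

\begin{theorem}\label{thm:sq}
There is an absolute constant $c>0$ with the following property. For every sufficiently small $\sigma$, there are $t\ge c\log(1/\sigma)$ and a family of tensors of order $d=2^t\le1/\sigma$ that satisfy Assumption~\ref{ass:prob} with $n=4$, $r=3$, $\nu=\kappa=1$ and gap $1/2$, such that:
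\begin{enumerate}
\item Any algorithm that computes a $\frac14$-recovery of each of them with probability $2/3$, from $q$ statistical queries of tolerance $\tau$, has $q/\tau^2\ge\sigma^{-c\log(1/\sigma)}$.
\item Any algorithm that does so from samples solves the sparse noisy parity problem with parameters $d$ and $t$, with the same number of samples and success probability.
\end{enumerate}
\end{theorem}
\begin{proof}
The four symbols of a mode are pairs made of a flag in $\{0,1\}$ and a sign. Fix $J\subseteq[d]$ of size $t$. For $k\in J$, the three latent values are $(0,+)$, $(0,-)$ and $(1,*)$. For $k\notin J$, they are $(0,*)$, $(1,+)$ and $(1,-)$. The factor copies the latent value, and replaces $*$ by a uniform sign. Its columns have disjoint supports, so it is $(1,1)$-scattered, with gap $1/2$. The two types of factors are at distance at least one for every order of their columns, so a $\frac14$-recovery determines $J$.

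To draw $Z$, choose $l$ uniformly in $\{0,1,\dots,d\}$. Give flag $1$ to mode $l$ if $l\ne0$, and flag $0$ to all other modes. The modes of $J$ with flag $0$ receive independent uniform signs. If $l\in[d]\setminus J$, then mode $l$ receives the product of the signs of $J$ with probability $3/4$, and its opposite otherwise.

Let $u=2^{-t}/(d+1)$. For $k\in J$ and for $k\notin J$, respectively, the unfolding $\G_{(k)}$ contains the rows
\[
u\begin{bmatrix}1&1&2\\3/4&1/4&0\\1/4&3/4&0\end{bmatrix}
\qquad\text{and}\qquad
u\begin{bmatrix}1&3/4&1/4\\1&1/4&3/4\\3/4&0&0\end{bmatrix}.
\]
The rows without zeros occur when no other mode has flag $1$. The remaining rows occur when another mode outside $J$ has flag $1$. Both matrices are invertible, so all singular values of the unfoldings are at least $c_04^{-t}$, for an absolute constant $c_0\in(0,1]$. We take the largest $t$ with $c_04^{-t}\ge\sigma$.

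For part~1, we use the orthogonality argument of~\cite{Kea,BFJKMR}. Let $\T_0$ have the same flags and independent uniform signs $x_1,\dots,x_d$. The tensor $\T_J$ has density $1+\chi_J$ with respect to $\T_0$, where
\[
\chi_J=\tfrac12\,\ind\{l\in[d]\setminus J\}\;x_l\prod_{j\in J}x_j .
\]
These functions are orthogonal in $L^2(\T_0)$ and have norm at most one. By Bessel's inequality, for any query $\phi$, the answer $\langle\phi,\T_0\rangle$ is valid for all but at most $\tau^{-2}$ sets $J$. Give this answer whenever it is valid. For fixed random choices, the algorithm then has the same output for all but $q/\tau^2$ sets $J$, and this output is correct for at most one. Therefore $1+q/\tau^2\ge\frac23\binom dt\ge\frac23(2^t/t)^t$, which proves part~1.

For part~2, take a sample of the parity problem and choose $l$ and the flags as above. If $l\ne0$, replace $x_l$ by the label. When $l\in J$, the label is uniform and independent of the other signs. The result is thus an exact sample of $\T_J$.
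\end{proof}

By Theorem~\ref{thm:recovery}(1), polynomially many samples determine these instances. The obstacle in Theorem~\ref{thm:sq} is therefore computational.

\subsection{Dependence on the order and on the accuracy}

\begin{property}
Let $n=4$, $r=2$, $\nu=1$, $\kappa=2$ and $\gamma=\sigma=1/2$. Computing a $\frac14$-recovery with probability $2/3$ requires more than $\log_2d$ samples.
\end{property}
\begin{proof}
Take the core $\mathcal D$. Let each factor have columns $\frac12(e_1+e_2)$ and $\frac12(e_1+e_j)$, with $j\in\{3,4\}$ chosen uniformly and independently for each mode. A $\frac14$-recovery determines all these choices. With $N$ samples, each mode shows only the first symbol with probability $2^{-N}$, independently, and its choice can then only be guessed. The success probability is at most $(1-2^{-N-1})^d$, which is below $2/3$ when $2^N\le d$.
\end{proof}

The exponent $2/\beta$ of $1/\ve$ cannot be reduced either. By~\cite[Theorem~1]{PSW}, it is needed for large $d$ when all factors equal $E_\kappa$ and the core $\G$ is arbitrary. This bound carries over to Assumption~\ref{ass:prob}, because $\frac78\mathcal D+\frac18\G$ is $\frac14$-conditioned, and samples for this core can be simulated from samples for $\G$.

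\subsection{Future directions}

We have not proved the quasi-polynomial dependence on $\sigma$ without the gap. In that case, our running time is exponential in $1/\sigma^2$. We have also treated $r$, $\nu$ and $\kappa$ as constants and the ranks as known, and we have not optimized the exponent in part~3 of Theorem~\ref{thm:robust}.

\section{Conclusion}

We showed that, for bounded ranks, quantitative forms of the two assumptions that make an nTD identifiable also make it stable and recoverable at any order:
\begin{enumerate}
\item Scattered factors have zeros that isolate single entries of the core, and the errors made with approximate factors all have the same sign. This gives bounds that are independent of the order and of the dimensions (Theorem~\ref{thm:robust}).
\item A well-conditioned probability core hides only a bounded number of modes from the pairwise marginals. This gives a recovery procedure that runs in polynomial time for fixed conditioning (Theorem~\ref{thm:recovery}).
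\end{enumerate}
With bounded dimensions and a gap, the number of samples is logarithmic in the order, and the dependence on the conditioning is optimal among statistical query algorithms, up to the constant in the exponent.

\end{document}
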